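\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ent}{\operatorname{ent}}

\title{Gaussian Populations in Circular Log-Gases\\ with Arbitrary Positive Integer Charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a log-gas on the unit circle made of finitely many species with positive integer charges, at any inverse temperature $\beta>0$. The total charge is fixed, and the fugacities are scaled so that every species has positive density. For every value of the scaled fugacities, we prove a central limit theorem and a local limit theorem for the numbers of particles of each species. We also prove that the pressure is twice continuously differentiable in the logarithms of the scaled fugacities, so the gas has no critical point at which the susceptibility diverges. Such limit theorems were known for the Pfaffian gas of charges $1$ and $2$ at $\beta=1$. The main tool is an asymptotic formula for the integral of the Boltzmann factor over one cyclic ordering of the particles, uniform in the ordering. It identifies this integral with the Gibbs weight of a spin chain having an explicit antiferromagnetic inverse-square interaction.
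\end{abstract}

\section{Introduction}

Place charged particles on a ring and let them repel through the logarithmic potential at inverse temperature $\beta$. The particles come in several \emph{species}, distinguished by their positive integer charges. In the terminology of Wolff and Wells \cite{WW}, there are two ways to prescribe the contents of the ring:
\begin{enumerate}
\item the \emph{Canonical Ensemble}, where we specify how many particles each species has;
\item the \emph{Isocharge Grand Canonical Ensemble}, where we specify only the total charge $N$ and give each species a fugacity.
\end{enumerate}
For special values of $\beta$, Sinclair \cite{Sinclair} and Wolff and Wells \cite{WW} expressed the partition functions of such ensembles as Berezin integrals. The isocharge partition function generates the law of the populations, but these formulas do not say what that law looks like for large $N$. In particular, they leave open whether a mixture of charges can become critical, with fluctuations of larger order than $\sqrt N$.

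We answer this question on the circle for all positive integer charges and all $\beta>0$, in the regime where every species has positive density. The fluctuations are always Gaussian and of order exactly $\sqrt N$. The Gaussian approximation holds even for the probability of a single population vector.

\subsection{Historical context}

With one species, the gas is Dyson's circular $\beta$-ensemble \cite{Dyson}, whose partition function is a ratio of gamma functions. Forrester \cite{Forrester} solved the circular gas with charges $1$ and $2$ at $\beta=1$. Rider, Sinclair and Xu \cite{RSX} introduced its isocharge version on the line and proved a central limit theorem for the number of unit charges. Shum and Sinclair \cite{SS} proved the corresponding theorem on the circle, with the fugacity scaled so that both species have positive density. Dal Borgo, Hovhannisyan and Rouault \cite{DHR} sharpened both results using mod-Gaussian convergence. These are the closest predecessors of our theorems, and all of them rest on an explicit Pfaffian evaluation.

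For other charges, the formulas of \cite{Sinclair,WW} apply when each charge is an integer multiple of $\beta^{-1/2}$. Jokela, J\"arvinen and Keski-Vakkuri \cite{JJK} found exact formulas at $\beta=2$. They raised the problem of large $N$ asymptotics and phase transitions at general temperature.

Much is known about a single species at general $\beta$, including uniqueness of the minimizer of the free energy \cite{EHL} and of the stationary Gibbs state of finite energy \cite{Assiotis}. Those proofs use convexity of the energy on the set of ordered configurations. A mixture is a sum of exponentially many such convex problems, one for each order in which the charges can appear. Convexity alone does not compare different orders.

\subsection{Ordered integrals}

We begin as Wolff and Wells do, by splitting the partition function into integrals over ordered domains. They recombine the pieces in the shuffle algebra. We instead estimate every piece, with a relative error that tends to zero uniformly. The order of the charges then becomes a spin chain whose interaction decays like $r^{-2}$. This is the borderline decay in one dimension. The ferromagnetic inverse-square Ising chain has a phase transition \cite{FS} and can have a whole phase of infinite susceptibility \cite{IN}. Our interaction has the opposite sign, and the proof uses this.

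Several ingredients are borrowed. The loop equations go back to Johansson \cite{Johansson}, and their use for high moments follows Bourgade, Mody and Pain \cite{BMP}. We compare the gas with a Coulomb gas on a cylinder \cite{CFS}, whose long-range part is a sum of harmonic wells as in one-dimensional jellium \cite{Kunz}. We cut and rejoin such gases by means of an inequality of Cordero-Erausquin and Maurey \cite{CM}, using exponential weights in the manner of Agmon estimates. For the spin chain, we adapt an argument with alternating phases (see van Enter \cite{vE} and Biskup and Crawford \cite{BC}), random bond representations \cite{ES,Berbee}, and the second moment method of random covering \cite{Shepp}. Regularity of the pressure comes from an inverse approximation argument of Bernstein type. The passage to a local limit theorem follows the scheme of Dobrushin and Tirozzi \cite{DT}.

\subsection{The multicomponent setup}
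\label{sec:setup}

Fix $\beta>0$, an integer $J\ge2$, and a vector $\vec L=(L_1,\dots,L_J)$ of distinct positive integers. We assume $\gcd(L_1,\dots,L_J)=1$, since a common factor of the charges can be absorbed into $\beta$. Given a \emph{population vector} $\vec M\in\Z_{\ge0}^J$, let $q_1,\dots,q_n$ be a list containing $M_j$ copies of $L_j$ for each $j$. The canonical partition function is
\[
Z_{\vec M}=\frac1{M_1!\cdots M_J!}\int_{[0,2\pi)^n}\prod_{i<j}\bigl|e^{\ii\theta_j}-e^{\ii\theta_i}\bigr|^{\beta q_iq_j}\,d\theta_1\cdots d\theta_n .
\]
Put
\[
a(q)=1-\frac{\beta q^2}{2},\qquad \vec a=(a(L_1),\dots,a(L_J)).
\]
For $h\in\R^J$, give species $j$ the fugacity $z_j=e^{h_j}(N/2\pi)^{a(L_j)}$. The isocharge partition function is
\[
Z_N(h)=\sum_{\vec L\cdot\vec M=N}z_1^{M_1}\cdots z_J^{M_J}Z_{\vec M}
=\sum_{\vec L\cdot\vec M=N}e^{h\cdot\vec M}\Bigl(\frac N{2\pi}\Bigr)^{\vec a\cdot\vec M}Z_{\vec M}.
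\]
It is positive for all large $N$. We write $\PP_{N,h}$ for the associated law of the populations and positions. For $\vec L=(1,2)$ and $\beta=1$, the ratio $z_1/\sqrt{z_2}$ is proportional to $N$, which is the scaling of \cite{SS}.

Throughout, $C$ and $c$ denote positive constants which may depend on $\beta$ and $\vec L$ and may change from line to line.

\section{Preliminary definitions}

\subsection{Words and tilings}

A \emph{word} is a string $w=q_1\cdots q_n$ of letters from $\{L_1,\dots,L_J\}$. Its \emph{charge} is $|w|=\sum_iq_i$. A \emph{tiling} $\sigma$ is a partition of $\Z$ into intervals, called tiles, whose lengths belong to $\{L_1,\dots,L_J\}$. We regard it as a spin configuration, where the spin at a site $s$ records the length of the tile containing $s$ and the position of $s$ in that tile.

Let $\Omega_N$ be the set of tilings invariant under translation by $N$. The tile lengths in one period of $\sigma\in\Omega_N$ form a word of charge $N$, defined up to cyclic rotation. We may therefore evaluate a rotation invariant function of words at $\sigma$.

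For a finite interval $I\subset\Z$, let $\vec M_I$ count the tiles of each length that start in $I$. Set $a_s=a(q)$ if a tile of length $q$ starts at $s$, and $a_s=0$ if no tile starts there. Finally, let
\[
A_I=\sum_{s\in I}a_s=\vec a\cdot\vec M_I .
\]

\subsection{Displacements}
\label{sec:disp}

Let $\sigma\in\Omega_N$ have $n$ tiles per period, and number all its tiles in increasing order. If tile $i$ starts at $s$ and has length $q_i$, its \emph{center} is $s_i=s+q_i/2$. Given $u\in\R^n$, extended periodically, set
\[
x_i=s_i+u_i,\qquad\theta_i=\frac{2\pi x_i}N,\qquad \bar u=\frac1N\sum_{i=1}^nq_iu_i .
\]
When $(x_i)_{i\in\Z}$ is strictly increasing, define
\[
H(u)=-\beta\sum_{1\le i<j\le n}q_iq_j\log\bigl|e^{\ii\theta_j}-e^{\ii\theta_i}\bigr|,
\]
and otherwise put $H(u)=+\infty$. The \emph{ordered integral} of $\sigma$ is
\begin{align*}
W(\sigma)&=\Bigl(\frac N{2\pi}\Bigr)^{-\frac\beta2\sum_iq_i^2}\int_{0\le\bar u<1}e^{-H(u)}\,du\\
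&=\Bigl(\frac N{2\pi}\Bigr)^{\sum_ia(q_i)-1}\int_{0=\theta_1<\theta_2<\dots<\theta_n<2\pi}\ \prod_{i<j}\bigl|e^{\ii\theta_j}-e^{\ii\theta_i}\bigr|^{\beta q_iq_j}\,d\theta_2\cdots d\theta_n .
\end{align*}
It depends only on the cyclic word.

Lift a configuration of total charge $N$ to an $N$-periodic configuration on $\R$, and assign consecutive tiles to its particles in order. The assignment is unique up to an integer translation, and exactly one choice has $0\le\bar u<1$. Hence
\begin{equation}\label{eq:sum}
Z_N(h)=\sum_{\sigma\in\Omega_N}e^{h\cdot\vec M_{[0,N)}(\sigma)}\,W(\sigma).
\end{equation}

\subsection{Potentials}

A \emph{potential} is a translation invariant family of real functions $\Phi_I(\sigma)$, indexed by finite intervals, where $\Phi_I$ depends only on the spins in $I$. Let $\|\Phi_n\|$ be the supremum norm of $\Phi_I$ for $|I|=n$. We call $\Phi$ a \emph{$\delta$-potential} if
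\[
\sum_{n>R}\|\Phi_n\|\le CR^{-1-\delta}\qquad(R\ge1).
\]
Then $\sum_{n>R}n\|\Phi_n\|\le CR^{-\delta}$, so the interaction between two half-lines is bounded. The symbol $\sum_{I\bmod N}$ denotes the sum over all intervals whose left endpoint lies in $[0,N)$.

\section{Statement of results}

The assumptions are those of Section \ref{sec:setup}. All limits are taken as $N\to\infty$ with $\beta$ and $\vec L$ fixed.

\begin{thm}\label{thm:pressure}
There are $\alpha>0$ and a convex function $p\in C^2(\R^J)$, with locally H\"older continuous Hessian $\Sigma(h)$, such that
\[
Z_N(h)=\sqrt{\beta/2}\;e^{Np(h)}\bigl(1+O(N^{-\alpha})\bigr)
\]
uniformly for $h$ in compact sets. For every $h$, the kernel of $\Sigma(h)$ is exactly $\R\vec L$. The map $\nabla p$ is a $C^1$ diffeomorphism from $\vec L^\perp$ onto the open simplex
\[
\Delta=\{\rho\in(0,\infty)^J:\vec L\cdot\rho=1\}.
\]
\end{thm}

The kernel $\R\vec L$ reflects the fixed total charge. Below, $\Sigma^{-1}$ and $\det'\Sigma$ refer to the restriction of $\Sigma$ to $\vec L^\perp$, and $|\vec L|$ is the Euclidean norm.

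\begin{thm}\label{thm:clt}
Let $h\in\R^J$, and put $\rho=\nabla p(h)$ and $\Sigma=\Sigma(h)$. The following hold under $\PP_{N,h}$.
\begin{enumerate}
\item The vector $(\vec M-N\rho)/\sqrt N$ converges in law, and with all moments, to the centered Gaussian vector of covariance $\Sigma$.
\item Divide the circle into a fixed number $m$ of equal arcs, with population vectors $\vec M^1,\dots,\vec M^m$. The vectors $(\vec M^l-N\rho/m)/\sqrt N$ converge jointly in law to independent centered Gaussian vectors of covariance $\Sigma/m$.
\item Uniformly over $\vec n\in\Z^J$ with $\vec L\cdot\vec n=N$, and over $h$ in compact sets,
\[
\PP_{N,h}(\vec M=\vec n)=\frac{|\vec L|}{\sqrt{(2\pi N)^{J-1}\det'\Sigma}}
\left[\exp\Bigl(-\frac{(\vec n-N\rho)\cdot\Sigma^{-1}(\vec n-N\rho)}{2N}\Bigr)+o(1)\right].
\]
\end{enumerate}
\end{thm}

\begin{cor}
Let $N=\vec L\cdot\vec M\to\infty$ while $\vec M/N$ stays in a compact subset of $\Delta$. Let $h\in\vec L^\perp$ solve $\nabla p(h)=\vec M/N$. Then
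\[
Z_{\vec M}=(1+o(1))\,\sqrt{\frac\beta2}\;\Bigl(\frac{2\pi}N\Bigr)^{\vec a\cdot\vec M}\frac{|\vec L|\;e^{Np(h)-h\cdot\vec M}}{\sqrt{(2\pi N)^{J-1}\det'\Sigma(h)}} .
\]
\end{cor}

We do not obtain a closed form for $p$, and we do not prove that it is three times differentiable. Gases on the line, and regimes in which a species has vanishing density, are not treated.

\subsection{Asymptotics of ordered integrals}

The results above are deduced from the following formula.

\begin{thm}\label{thm:ordered}
Let $\delta=\min(\beta,1)/8$. There is a $\delta$-potential $\Phi$, independent of $N$, such that
\[
\log W(\sigma)=\frac12\log\frac\beta2+\sum_{I\bmod N}\Phi_I(\sigma)-\frac1{\pi^2\beta}\sum_{s=0}^{N-1}\sum_{r=1}^\infty\frac{a_sa_{s+r}}{r^2}+O(N^{-\delta})
\]
uniformly over all $\sigma\in\Omega_N$.
\end{thm}

Section \ref{sec:lemmas} collects three general lemmas, and Section \ref{sec:ordered} proves Theorem \ref{thm:ordered}. In Section \ref{sec:iso} we sum over orderings to obtain the regularity of $p$ and the central limit theorem. Section \ref{sec:can} proves nondegeneracy, the local limit theorem and the corollary.

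\section{Analytic and combinatorial lemmas}
\label{sec:lemmas}

\subsection{Almost additive functions of words}

If a subword occurs twice in a cyclic word, we can cut at both occurrences and close up the two pieces. A function which is almost additive under this operation comes from a potential.

\begin{lem}\label{lem:words}
Let $G$ be a rotation invariant real function of nonempty words, and let $\delta>0$. Suppose that for every $K$ there is $C_K$ such that
\begin{equation}\label{eq:splice}
|G(w_0w_1w_0w_2)-G(w_0w_1)-G(w_0w_2)|\le C_KN^{-\delta}
\end{equation}
whenever $N=|w_0w_1w_0w_2|\le K|w_0|$. Here $w_1$ and $w_2$ may be empty. Then there is a $\delta$-potential $\Phi$ with $G(\sigma)=\sum_{I\bmod N}\Phi_I(\sigma)+O(N^{-\delta})$ uniformly over $\sigma\in\Omega_N$.
\end{lem}

The proof is in Appendix \ref{sec:app}.

\subsection{A four function inequality}

The next statement is a special case of \cite[Theorem 1.6]{CM}. That theorem applies because the linear map in the hypothesis is a contraction of $\R^d\times\R^d$ which fixes every pair $(u,u)$.

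\begin{lem}[Cordero-Erausquin and Maurey]\label{lem:four}
Let $\chi$ be a diagonal $d\times d$ matrix with entries in $[0,1]$. Let $f_1,\dots,f_4$ be nonnegative, bounded, compactly supported Borel functions on $\R^d$ such that
\[
f_1(u)f_2(u')\le f_3\bigl(u+\chi(u'-u)\bigr)\,f_4\bigl(u'-\chi(u'-u)\bigr)
\]
for all $u,u'$. Then $\int f_1\int f_2\le\int f_3\int f_4$.
\end{lem}

\subsection{Rigidity for a fixed ordering}

Fix a word $w$ of charge $N\ge2$. Let $\PP_w$ be the rotation invariant probability measure with density proportional to $e^{-H}$ on the angles having the cyclic order $w$. For a smooth periodic complex function $\varphi$, put $D=\sum_i\varphi(\theta_i)\partial_{\theta_i}$. The density vanishes at collisions, so integration by parts gives, for smooth $F$,
\begin{equation}\label{eq:ibp}
\E_w[DF+F\mathcal D_\varphi]=0,\qquad
\mathcal D_\varphi=\sum_ia(q_i)\varphi'(\theta_i)+\frac\beta2\sum_{i,j}q_iq_j\frac{\varphi(\theta_i)-\varphi(\theta_j)}{2\tan\frac{\theta_i-\theta_j}2}.
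\end{equation}
For $i=j$ the last fraction means $\varphi'(\theta_i)$. Including these diagonal terms is what produces $a(q)$.

Let $\mathfrak s$ be the $2\pi$-periodic function equal to $(\pi-\theta)/2\pi$ on $(0,2\pi)$, with $\mathfrak s(0)=0$. Define
\[
S(\theta)=\sum_{j=1}^nq_j\,\mathfrak s(\theta-\theta_j),\qquad T_k=\sum_{j=1}^nq_je^{\ii k\theta_j}.
\]
Direct calculation gives $S(\theta_i)=\bar u-u_i$ and $\int_0^{2\pi}S(\theta)e^{\ii k\theta}d\theta=\ii T_k/k$ for $k\ne0$. Thus
\begin{equation}\label{eq:S}
|u_i-\bar u|\le\|S\|_\infty,\qquad |T_k|\le2\pi|k|\,\|S\|_\infty\quad(k\neq0).
\end{equation}
As a function of $x=N\theta/2\pi$, the function $S$ has slope $-1$ and jumps by $q_i$ at $x_i$. Integrating $S^2$ piece by piece and comparing with Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{i=1}^nq_iu_i^2=N\bar u^2+\frac N{2\pi^2}\sum_{k\ge1}\frac{|T_k|^2}{k^2}-\frac1{12}\sum_{i=1}^nq_i^3 .
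\end{equation}

\begin{lem}\label{lem:rigid}
For all $w$ and $y>0$, we have $\PP_w(\|S\|_\infty>y\log N)\le CNe^{-cy^2}$.
\end{lem}

\begin{proof}
Let $|z|=1-\eta<1$, $\varphi(\theta)=z/(e^{\ii\theta}-z)$ and $\Gamma=\Gamma(z)=\sum_iq_i\varphi(\theta_i)$. Then
\[
\mathcal D_\varphi=\sum_ia(q_i)\varphi'(\theta_i)-\frac{\ii\beta}2\,\Gamma(N+\Gamma),\qquad
N+2\operatorname{Re}\Gamma=\sum_iq_i\frac{1-|z|^2}{|e^{\ii\theta_i}-z|^2}>0 .
\]
The second identity implies $|\Gamma|<|N+\Gamma|$ and $\sum_iq_i|\varphi'(\theta_i)|\le2|N+\Gamma|/\eta$. Hence $|D\Gamma|$ and $|D\bar\Gamma|$ are at most $2|N+\Gamma|/\eta^2$. Taking $F=\Gamma^{m-1}\bar\Gamma^m/(N+\Gamma)$ in \eqref{eq:ibp}, we obtain
\[
\E_w|\Gamma|^{2m}\le C\eta^{-1}\E_w|\Gamma|^{2m-1}+Cm\eta^{-2}\E_w|\Gamma|^{2m-2}.
\]
By H\"older's inequality, $\|\Gamma\|_{L^{2m}}\le C\sqrt m/\eta$ for every integer $m\ge1$.

Let $r=1-1/N$ and $\mathfrak s_r(\theta)=\sum_{k\ge1}r^k\sin(k\theta)/(\pi k)$. Then
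\[
\sum_jq_j\,\mathfrak s_r(\theta-\theta_j)=\frac1\pi\int_0^r\operatorname{Im}\Gamma(te^{\ii\theta})\,\frac{dt}t .
\]
This has $L^{2m}$ norm at most $C\sqrt m\log N$, where for $t\le1/N$ we use $|\Gamma|\le2Nt$. The charge in the arc of length $2\pi/N$ centered at $\theta$ is at most $C(1+|\Gamma(re^{\ii\theta})|/N)$, so its $L^{2m}$ norm is at most $C\sqrt m$. Since $|\mathfrak s(\theta)-\mathfrak s_r(\theta)|\le C/(1+N|\theta|)$ for $|\theta|\le\pi$, summing over arcs gives $\|S(\theta)\|_{L^{2m}}\le C\sqrt m\log N$.

Finally, $S(\theta)+N\theta/2\pi$ is nondecreasing. Therefore $\|S\|_\infty$ exceeds the maximum of $|S|$ over $N$ equally spaced points by at most $1$, and a union bound finishes the proof.
\end{proof}

\section{Ensembles with a fixed ordering}
\label{sec:ordered}

In this section, let
\[
b=\tfrac12\min(\beta,1),\qquad\gamma=b/50,\qquad\delta=b/4,
\]
and define
\[
G(\sigma)=\log W(\sigma)-\frac12\log\frac\beta2+\frac1{\pi^2\beta}\sum_{s=0}^{N-1}\sum_{r\ge1}\frac{a_sa_{s+r}}{r^2}.
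\]
By Lemma \ref{lem:words}, Theorem \ref{thm:ordered} will follow once we verify \eqref{eq:splice} for this $G$. We fix $K$, allow constants to depend on it, and take $N$ large.

\subsection{The gas on a cylinder}

Let $N^{1-\gamma}\le\lambda\le KN^{1-\gamma}$. Put $g(x)=-\log(1-e^{-x/\lambda})$ for $x>0$ and $g(x)=+\infty$ for $x\le0$. Define
\[
H_\lambda(u)=\beta\sum_{i=1}^n\sum_{j>i}q_iq_j\,g(x_j-x_i)+\frac\beta{2\lambda}\sum_{i=1}^nq_iu_i^2,\qquad
Y_\lambda(\sigma)=\int_{\R^n}e^{-H_\lambda(u)}\,du,
\]
where $j$ runs over the whole periodic configuration. The interactions in $H_\lambda$ decay on a scale much shorter than the circle, and for given $\lambda$ they do not depend on $N$.

Let $\ep=2\pi^2\lambda/N$ and $\omega_k=\beta(\coth(\ep k)-1)/(2k)$. Below, $e_\lambda(q)$ denotes a quantity depending only on $\beta,\lambda,q$, which may change from one formula to the next. We claim that
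\begin{equation}\label{eq:cyl}
H_\lambda=H+\sum_{k\ge1}\omega_k|T_k|^2+\frac{\beta N}{2\lambda}\bar u^2+\frac\beta2\log\Bigl(\frac N{2\pi}\Bigr)\sum_iq_i^2+\sum_ie_\lambda(q_i).
\end{equation}
Indeed, $\int_\R g(|x|)e^{\ii\xi x}dx=(\pi/\xi)\coth(\pi\lambda\xi)-1/(\lambda\xi^2)$. The continuous periodic function
\[
\sum_{m\in\Z}g(|x+mN|)+\log|2\sin(\pi x/N)|
\]
therefore has mean $\pi^2\lambda/(3N)$, and its Fourier coefficient of index $k\ne0$ is $\omega_{|k|}/\beta-N/(4\pi^2\lambda k^2)$. Its value at $0$ is $\log(2\pi\lambda/N)+2\sum_{m\ge1}g(mN)$. Sum its Fourier series over pairs of particles and use \eqref{eq:parseval}. The terms in $|T_k|^2/k^2$ cancel, as do the interactions of each particle with its own translates. This gives \eqref{eq:cyl}.

For $0\le t\le1$, let $\PP_t$ be the probability measure on $\R^n$ with density proportional to
\[
\exp\Bigl(-H-t\sum_{k\ge1}\omega_k|T_k|^2-\frac{\beta N}{2\lambda}\bar u^2\Bigr).
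\]
Thus $\PP_1$ is the Gibbs measure of $H_\lambda$. Under $\PP_t$, the variable $\bar u$ is a centered Gaussian of bounded variance, independent of $u-\bar u$. By Jensen's inequality, \eqref{eq:S} and Lemma \ref{lem:rigid}, the density of the law of $u-\bar u$ relative to its law under $\PP_w$ is at most
\[
\exp\Bigl(\E_w\sum_k\omega_k|T_k|^2\Bigr)\le\exp(CN^{2\gamma}\log^3N).
\]
Put $\Xi=1+|\bar u|+\|S\|_\infty$, so that $|u_i|\le\Xi$. A second use of Lemma \ref{lem:rigid} shows that, for each fixed $m$ and uniformly in $t$ and $\sigma$,
\begin{equation}\label{eq:Xi}
\E_t\,\Xi^m\le C_mN^{3\gamma m/2},\qquad\text{and hence}\qquad\PP_t(\Xi>N^{2\gamma})\le CN^{-10}.
\end{equation}

\begin{lem}\label{lem:compare}
Uniformly over $\sigma\in\Omega_N$,
\[
G(\sigma)=\log Y_\lambda(\sigma)+\frac1{\pi^2\beta}\sum_{s=0}^{N-1}\sum_{r\ge1}\frac{a_sa_{s+r}\cosh(r/2\lambda)}{4\lambda^2\sinh^2(r/2\lambda)}+\sum_ie_\lambda(q_i)+O(N^{-1/2}).
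\]
\end{lem}

\begin{proof}
Integrating \eqref{eq:cyl} and interpolating in $t$ gives
\begin{equation}\label{eq:interp}
\log Y_\lambda=\log W+\sum_ie_\lambda(q_i)+\frac12\log\frac\ep{\pi\beta}-\int_0^1\sum_{k\ge1}\omega_k\E_t|T_k|^2\,dt .
\end{equation}
We integrate by parts under $\PP_t$ with $\varphi(\theta)=e^{\ii k\theta}$, $k\ge1$. Here $DT_l=\ii lT_{k+l}$, $D\bar u=T_k/2\pi$, and
\[
\mathcal D_\varphi=\ii k\sum_ja(q_j)e^{\ii k\theta_j}+\frac{\ii\beta}2\Bigl(NT_k+\sum_{l=1}^{k-1}T_lT_{k-l}\Bigr).
\]
Let $\hat a_k=N^{-1}\sum_{s=0}^{N-1}a_se^{2\pi\ii ks/N}$, so that $\sum_ja(q_j)e^{\ii k\theta_j}=N\hat a_k+O(k\Xi)$. When $D$ acts on $-t\sum_l\omega_l|T_l|^2$, exactly one term contains $T_0=N$, namely $\ii tk\omega_kNT_k$. We bound all the other new terms by \eqref{eq:S}. With $\beta_k=\beta/2+tk\omega_k$, the result is
\[
\E_t\bigl[DF+\ii NF\,(k\hat a_k+\beta_kT_k+r_k)\bigr]=0,\qquad|r_k|\le Ck^3N^{3\gamma-1}\Xi^2 .
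\]
Take first $F=1$ and then $F=\bar T_k$, for which $DF=-\ii kN$. Using \eqref{eq:Xi}, we find
\[
\E_t|T_k|^2=\frac k{\beta_k}+\frac{k^2|\hat a_k|^2}{\beta_k^2}+O(k^4N^{8\gamma-1}).
\]
Since $\sum_k\omega_kk^4\le CN^{4\gamma}$, the integral in \eqref{eq:interp} equals
\begin{equation}\label{eq:twosums}
-\sum_{k\ge1}\log\tanh(\ep k)+\frac2\beta\sum_{k\ge1}k\bigl(1-\tanh(\ep k)\bigr)|\hat a_k|^2+O(N^{-1/2}).
\end{equation}
The Jacobi triple product and Poisson summation give
\[
\prod_{k\ge1}\tanh(\ep k)=\sum_{m\in\Z}(-1)^me^{-2\ep m^2}=\sqrt{2\pi/\ep}\;e^{-N/(16\lambda)}\bigl(1+O(e^{-\pi^2/\ep})\bigr).
\]
The square root combines with $\frac12\log(\ep/\pi\beta)$ in \eqref{eq:interp} to give $-\frac12\log(\beta/2)$. The term $N/(16\lambda)$ has the form $\sum_ie_\lambda(q_i)$.

For the second sum, let $\psi(\xi)=|\xi|(1-\tanh(2\pi^2\lambda|\xi|))$. For $r\ne0$,
\[
\hat\psi(r)=\int_\R\psi(\xi)e^{2\pi\ii\xi r}d\xi=\frac1{2\pi^2}\Bigl(\frac{\cosh(r/2\lambda)}{4\lambda^2\sinh^2(r/2\lambda)}-\frac1{r^2}\Bigr).
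\]
By Poisson summation, the second term of \eqref{eq:twosums} is $\beta^{-1}\sum_{s=0}^{N-1}\sum_{r\in\Z}\hat\psi(r)a_sa_{s+r}$. The part with $r=0$ again has the form $\sum_ie_\lambda(q_i)$. Substitution in \eqref{eq:interp} proves the lemma.
\end{proof}

\subsection{Small gaps}

\begin{lem}\label{lem:gaps}
For every $i$, we have $\E_1(x_{i+1}-x_i)^{-1-b}\le CN^{5\gamma}$.
\end{lem}

\begin{proof}
Write $y=x_{i+1}-x_i$. The expectation is finite, because the density vanishes at least like $y^\beta$ and $b<\beta$. Let $\psi(x)=(1-x)_+^2$. Put $\varphi_i=0$ and $\varphi_j=\psi(x_j-x_i)$ for $i<j<i+n$, and extend periodically. We integrate $y^{-b}$ by parts along the vector field $\sum_j\varphi_j\partial_{u_j}$. There are no boundary terms, and we get
\[
b\,\E_1[\psi(y)y^{-1-b}]=\E_1\Bigl[y^{-b}\Bigl(\sum_{i<j<i+n}\psi'(x_j-x_i)-\frac\beta\lambda\sum_jq_ju_j\varphi_j+\beta\sum_j\sum_{k>j}q_jq_k|g'(x_k-x_j)|(\varphi_k-\varphi_j)\Bigr)\Bigr],
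\]
where $j$ ranges over $[i,i+n)$ in the last two sums.

We have $x^{-1}-1\le|g'(x)|\le x^{-1}e^{-x/2\lambda}$, and each unit interval contains at most $C\Xi$ particles. The pair $(i,i+1)$ contributes at least $\beta\psi(y)(y^{-1}-1)$. All other pairs with $\varphi_j=0$ contribute nonnegatively. There are at most $C\Xi$ indices with $\varphi_j>0$, and for them $\varphi_k-\varphi_j\ge-\min(1,2(x_k-x_j))$. Consequently,
\[
(\beta-b)\,\E_1[\psi(y)y^{-1-b}]\le C\log N\;\E_1[\Xi^2y^{-b}].
\]
By H\"older's inequality and \eqref{eq:Xi}, the number $m=\E_1y^{-1-b}$ satisfies $m\le C+CN^{3\gamma}(\log N)\,m^{b/(1+b)}$. As $b\le1/2$, the lemma follows.
\end{proof}

\subsection{Cutting one circle into two}

\begin{lem}\label{lem:cut}
Suppose $N=|w_0w_1w_0w_2|\le K|w_0|$, and let $\lambda=N^{1-\gamma}$. Then
\[
\log Y_\lambda(w_0w_1w_0w_2)=\log Y_\lambda(w_0w_1)+\log Y_\lambda(w_0w_2)+O(N^{-\delta}).
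\]
\end{lem}

\begin{proof}
The preceding estimates apply to all three words. Set
\[
U=N^{2\gamma},\qquad R=N^{1-2\gamma/3},\qquad\Lambda=N^{1-\gamma/3},
\]
so that $\lambda\ll R\ll\Lambda\ll N$. Split $w_0=w_-w_*w_+$ into three words of charge at least $N/4K$. Call $w_+w_1w_-$ and $w_+w_2w_-$ the first and second \emph{connectors}. Both arrangements, the single circle and the pair of circles, consist of these two connectors and two copies of $w_*$.

By \eqref{eq:Xi}, restricting all displacements to $[-U,U]$ changes each integral by a factor $1+O(N^{-10})$. On this set we may also delete all pair terms with $s_j-s_i>R$, with the same accuracy. We make both changes.

Call a configuration on a copy of $w_*$ \emph{good} if its internal gaps $y_i$ satisfy $\sum_iy_i^{-1-b}\le N^{1+b/2}$. By Lemma \ref{lem:gaps}, both copies are good with probability $1-O(N^{-\delta})$ in either arrangement. A good configuration satisfies
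\begin{equation}\label{eq:good}
\sum_iy_i^{-2}\le N^{(2+b)/(1+b)}\le N^{2-b/2}.
\end{equation}

Freeze the displacements on the connectors. Let $F_{kl}(u)$ be the Boltzmann factor of all terms involving a copy of $w_*$ which has connector $k$ on its left and connector $l$ on its right, multiplied by the indicator of $\|u\|_\infty\le U$. The integrands of the two arrangements are $F_{12}(u)F_{21}(u')$ and $F_{11}(u)F_{22}(u')$, times the same function of the frozen variables.

Measure the centers $s_i$ from the middle of $w_*$. Put $\chi_i=(1+e^{-s_i/\Lambda})^{-1}$ when $|s_i|\le|w_*|/4$, put $\chi_i=0$ further left, and put $\chi_i=1$ further right. For good $u,u'$, let $v=u'-u$. We claim that, for all $k,l,k',l'\in\{1,2\}$,
\begin{equation}\label{eq:pointwise}
F_{kl}(u)F_{k'l'}(u')\le e^{CN^{-\delta}}F_{kl'}(u+\chi v)\,F_{k'l}(u'-\chi v).
\end{equation}
Given this, apply Lemma \ref{lem:four} and then integrate over the frozen variables. The good part of either arrangement is at most $e^{CN^{-\delta}}$ times the whole of the other, which proves the lemma.

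To prove \eqref{eq:pointwise}, assume that its left side is positive. We bound the increase in energy from left to right. The terms involving a connector match exactly, since $\chi$ is $0$ or $1$ near the ends. With $\zeta_i=\sqrt{\chi_i(1-\chi_i)}$, the harmonic terms change by
\begin{equation}\label{eq:gain}
-\frac\beta\lambda\sum_iq_i\zeta_i^2v_i^2 .
\end{equation}

Now consider a pair $i<j$ in $w_*$ with $r=s_j-s_i\le R$. Let $d,d'$ be its distances in the configurations $u,u'$, and put
\[
\xi=\chi_jv_j-\chi_iv_i,\qquad\xi'=(1-\chi_j)v_j-(1-\chi_i)v_i .
\]
Then $d'=d+\xi+\xi'$, and the two new distances are $d+\xi$ and $d+\xi'$. Provided these are positive, the pair energy changes by $\beta q_iq_j$ times
\begin{equation}\label{eq:second}
g(d+\xi)+g(d+\xi')-g(d)-g(d')=-\xi\xi'\int_0^1\!\!\int_0^1g''(d+t\xi+t'\xi')\,dt\,dt'.
\end{equation}
If $\xi\xi'\ge0$, the new distances lie between $d$ and $d'$, and the change is nonpositive.

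Suppose $\xi\xi'<0$. We use the identity
\[
\xi\xi'=(\zeta_jv_j-\zeta_iv_i)^2-\nu^2v_iv_j,\qquad\nu=\sqrt{\chi_j(1-\chi_i)}-\sqrt{\chi_i(1-\chi_j)}.
\]
If $0<\chi_i,\chi_j<1$, then $\nu^2=4\zeta_i\zeta_j\sinh^2(r/4\Lambda)$. Otherwise $\nu^2\le Ce^{-cN/\Lambda}$. In all cases,
\[
\nu^2\le Cr^2\Lambda^{-2}\zeta_i\zeta_j+N^{-20}.
\]
In particular, $\min(|\xi|,|\xi'|)\le2U|\nu|\le CUr/\Lambda$. Let $d_0=\min(d,d')$. If $r\ge4U$, then $d_0\ge r/2$. If $r<4U$, then $d_0\ge N^{-1+b/4}$ by \eqref{eq:good}. Either way, $\min(|\xi|,|\xi'|)\le d_0/2$. Since $d+\xi=d'-\xi'$ and $d+\xi'=d'-\xi$, both new distances are at least $d_0/2$. The function $g''$ is decreasing, with $g''(x)\le Cx^{-2}e^{-x/2\lambda}$. Hence \eqref{eq:second} is at most
\[
C\nu^2|v_iv_j|\,d_0^{-2}e^{-d_0/4\lambda}.
\]

The pairs with $r\ge4U$ therefore contribute at most
\[
\frac C{\Lambda^2}\sum_{i<j}e^{-(s_j-s_i)/8\lambda}\,\zeta_i|v_i|\,\zeta_j|v_j|+CN^{-10}\le\frac{C\lambda}{\Lambda^2}\sum_i\zeta_i^2v_i^2+CN^{-10}.
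\]
The last sum is absorbed by \eqref{eq:gain}, because $\lambda\ll\Lambda$. By \eqref{eq:good}, the pairs with $r<4U$ contribute at most $CU^5\Lambda^{-2}N^{2-b/2}\le CN^{-\delta}$. This proves \eqref{eq:pointwise}.
\end{proof}

Apply Lemma \ref{lem:compare} to the three words of Lemma \ref{lem:cut}, with the same $\lambda$. The sums $\sum_ie_\lambda(q_i)$ are exactly additive. So are the terms of the double sum with $r\le|w_0|$, while those with $r>|w_0|$ total $O(N^{-10})$. Lemma \ref{lem:cut} now gives \eqref{eq:splice}, and Theorem \ref{thm:ordered} is proved.

\section{Isocharge grand canonical ensemble}
\label{sec:iso}

In this section $h$ ranges over a bounded set, on which the constants may depend.

\subsection{The chain of charges}

Let $\kappa=3/(\pi^2\beta)$. For $1\le R\le\infty$, put
\[
k_R(r)=2\kappa\sum_{r<n\le R}\frac{n-r}{n^4}.
\]
This is the coefficient of $a_sa_{s+r}$ in $\kappa\sum_{|I|\le R}|I|^{-4}A_I^2$. We have
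\begin{equation}\label{eq:k}
0\le k_R(r)\le Cr^{-2},\qquad|k_R(r+1)-k_R(r)|\le Cr^{-3},\qquad k_\infty(r)=\frac1{\pi^2\beta r^2}+O(r^{-3}).
\end{equation}
We absorb the last error and the diagonal terms into $\Phi$, which remains a $\delta$-potential. By \eqref{eq:sum} and Theorem \ref{thm:ordered},
\begin{equation}\label{eq:chain}
Z_N(h)=\sqrt{\beta/2}\;\cZ_N(h)\bigl(1+O(N^{-\delta})\bigr),\qquad
\cZ_N(h)=\sum_{\sigma\in\Omega_N}\exp\Bigl(\sum_{I\bmod N}\Psi_I\Bigr),
\end{equation}
where
\[
\Psi_I=\Phi_I-\kappa|I|^{-4}A_I^2+\mathbf 1_{\{|I|=1\}}\,h\cdot\vec M_I .
\]
The same relative error holds for each tiling separately.

The \emph{chain $(R,h)$} is the spin system with weight $\exp(\sum_{|I|\le R}\Psi_I)$. After expanding the squares, its \emph{terms} are the $\Phi_I$, bounded one-site terms, and the pair terms $-k_R(s'-s)a_sa_{s'}$. The following hold uniformly in $R$.
\begin{enumerate}
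\item[(a)] There is $r_0$ such that the left part of any tiling can be joined to the right part of any other across any gap of at least $r_0$ sites. This uses $\gcd(L_1,\dots,L_J)=1$.
\item[(b)] The terms involving a given site have total supremum norm at most $C$.
\item[(c)] The terms involving both an interval of $n\ge2$ sites and its complement have total norm at most $C\log n$.
\end{enumerate}
By (a) and (b), any admissible pattern on $r$ sites has conditional probability at least $c(r)>0$, given the spins at distance more than $r_0$ from it.

Let $\cZ_V(h)$ be the partition function in an interval $V$ with any boundary condition, formed from the terms that involve $V$. For large $|V|$ and $R\ge|V|$,
\begin{equation}\label{eq:bc}
\log\cZ_V(h)=\log\cZ_{|V|}(h)+O(\log|V|).
\end{equation}
Indeed, (a)--(c) compare both sides with the sum that keeps only the terms inside $V$, and replacing $R$ by $\infty$ changes those terms by $O(|V|^2/R^2)$ in total.

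By (a), the tilings form a mixing subshift of finite type. We use the following standard facts \cite{Ruelle,Walters}. The limit $p(h)=\lim N^{-1}\log\cZ_N(h)$ exists locally uniformly and is convex and Lipschitz. It satisfies
\[
p(h)=\max_\mu\Bigl(\ent(\mu)+\sum_{n\ge1}\mu(\Psi_{[0,n)})\Bigr),
\]
where $\mu$ ranges over translation invariant probability measures and $\ent$ is the entropy per site. The entropy is upper semicontinuous, and almost every ergodic component of a maximizer is a maximizer. For finite $R$, the Perron--Frobenius theorem gives a unique Gibbs measure $\mu_{R,h}$. It is a stationary Markov measure and depends continuously on $h$.

\subsection{A law of large numbers}

\begin{lem}\label{lem:diff}
For every $h$, the function $t\mapsto p(h+t\vec a)$ has a derivative $m(h)$ at $t=0$.
\end{lem}

\begin{proof}
Suppose not. Take limits of maximizers at $h+t\vec a$ as $t\to0^\pm$, and pass to ergodic components. This yields ergodic maximizers $\mu_+,\mu_-$ at $h$ whose means $m_\pm=\mu_\pm(a_0)$ differ.

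Fill consecutive blocks of length $\ell$ with independent samples taken alternately from $\mu_+$ and $\mu_-$. Using (a), modify the last $r_0$ spins of each block to obtain a tiling, and average over $2\ell$ translations. Call the resulting measure $\nu$, and let $\bar\mu=(\mu_++\mu_-)/2$. Then $\ent(\nu)\ge\ent(\bar\mu)-C/\ell$. The contributions of $\Phi$, of $h$, and of the squares with $n>\ell$ differ by $O(1/\ell)$ between $\nu$ and $\bar\mu$.

For $n\le\ell$, consider a window with $j$ sites in one block and $n-j$ in the next. The modified spins change $A_{[0,n)}$ by $O(1)$. We apply the $L^2$ ergodic theorem and the identity
\[
(jm_++(n-j)m_-)^2+(jm_-+(n-j)m_+)^2-n^2(m_+^2+m_-^2)=-2j(n-j)(m_+-m_-)^2 .
\]
Summing over $j$ gives
\[
\nu(A_{[0,n)}^2)-\bar\mu(A_{[0,n)}^2)=-\frac{n^3}{6\ell}\bigl((m_+-m_-)^2+o(1)\bigr),
\]
where $o(1)$ tends to zero as $n\to\infty$, uniformly in $\ell\ge n$. Thus the variational functional at $\nu$ is at least
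\[
p(h)+\frac{\kappa\log\ell}{6\ell}\bigl((m_+-m_-)^2+o(1)\bigr).
\]
Since $\kappa>0$, this is impossible for large $\ell$.
\end{proof}

\begin{lem}\label{lem:lln}
For every $\ep>0$ there is $K$ with the following property. In each chain $(R,h)$ with $R\ge K$, for every interval $V$ of $K$ sites and every boundary condition, the probability of $|A_V/K-m(h)|>\ep$ is at most $\ep$.
\end{lem}

\begin{proof}
The continuous functions $(p(h+t\vec a)+p(h-t\vec a)-2p(h))/t$ decrease to $0$ as $t\downarrow0$. By Dini's theorem, there is one $t>0$ such that $p(h\pm t\vec a)-p(h)\mp tm(h)\le t\ep/2$ for all $h$ under consideration. By \eqref{eq:bc} and the exponential Chebyshev inequality, the probability is at most $2\exp(-t\ep K/2+o(K))$.
\end{proof}

\subsection{Mixing for truncated chains}

The next lemma says that the correlation length of a truncated chain is at most a constant times its range.

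\begin{lem}\label{lem:mix}
Let $R$ be finite and sufficiently large, and let $V$ be an interval. Consider the laws of the chain $(R,h)$ in $V$ under two boundary conditions. Their restrictions to the sites at distance at least $d$ from $\Z\setminus V$ differ by at most $Ce^{-cd/R}$ in total variation. The constants do not depend on $R$.
\end{lem}

\begin{proof}
We show that if $V=[0,n)$ with $n\ge5R$, and the boundary conditions agree to the right of $V$, then the laws on $[4R,n)$ differ by at most $1-c$. As the range is $R$, repeated coupling then gives exponential decay of the influence of the left boundary. The right boundary is treated symmetrically, and we change one boundary at a time.

Let $\sigma,\sigma'$ be independent samples from the two laws. Take $K$ from Lemma \ref{lem:lln}, for a small $\ep$ chosen below, and let $B_j=[jK,(j+1)K)$. A \emph{cut} is a multiple of $K$ in $[2R,3R]$. If both samples have a tile starting at a cut $t$, the \emph{swap at $t$} exchanges them on $[t,\infty)$. A term \emph{straddles} $t$ if it involves sites on both sides of $t-\frac12$. A term that does not straddle $t$, summed over the two samples, is unchanged by the swap at $t$.

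Write $d_s=a_s-a'_s$. We introduce two kinds of \emph{bonds} $e$, with energies $E_e\ge0$. For an interval $I$ with $|I|\le R$ that straddles a cut, put
\[
E_e=\Phi_I(\sigma)+\Phi_I(\sigma')+2\|\Phi_{|I|}\|.
\]
For two blocks $B_j,B_{j'}$ separated by a cut, with $j<j'$, put
\[
E_e=y_e+|y_e|,\qquad y_e=-\frac12\sum_{s\in B_j}\sum_{s'\in B_{j'}}k_R(s'-s)\,d_sd_{s'}.
\]
Note that $a_sa_{s'}+a'_sa'_{s'}=\frac12(a_s+a'_s)(a_{s'}+a'_{s'})+\frac12d_sd_{s'}$, and that $a_s+a'_s$ and $|y_e|$ are invariant under all swaps. Hence the weight of $(\sigma,\sigma')$ is $\prod_ee^{E_e}$ times a factor invariant under all swaps.

Given $(\sigma,\sigma')$, open the bonds independently with probabilities $1-e^{-E_e}$. The joint weight is the invariant factor times $\prod_{e\text{ open}}(e^{E_e}-1)$. Call a cut \emph{free} if both samples have a tile starting there and no open bond straddles it. Swapping at the first free cut preserves the joint weight and the set of free cuts, so it is a measure preserving involution. The total variation distance is therefore at most the probability that no cut is free.

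For cuts $t\le t'$, let $E(t,t')$ be the sum of $E_e$ over the bonds that straddle both. Put
\[
X=\sum_te^{E(t,t)}\mathbf 1_{\{t\text{ is free}\}}.
\]
Then $\E X$ is the expected number of cuts at which both samples have a tile starting, so $\E X\ge cR/K$. Also $\E X^2\le2\sum_{t\le t'}\E e^{E(t,t')}$.

Let $\eta_j=K^{-1}|\sum_{s\in B_j}d_s|$, which is bounded. By \eqref{eq:k},
\[
|y_e|\le C\eta_j(j'-j)^{-2}+C_K(j'-j)^{-3},
\]
where $C$ is independent of $K$. For $t=jK$ and $t'=t+lK$, it follows that
\[
E(t,t')\le C_K+C\sum_{1\le i\le R/K+1}\frac{\eta_{j-i}}{i+l}.
\]
The blocks occurring here lie in $V$. By Lemma \ref{lem:lln}, the conditional mean of each $\eta_i$, given both samples outside $B_i$, is at most $C\ep$. For $0\le\theta\le C$, the conditional mean of $e^{\theta\eta_i}$ is thus at most $e^{C'\ep\theta}$. Integrating one block at a time gives
\[
\E e^{E(t,t')}\le C_K\Bigl(\frac{2R/K}{1+l}\Bigr)^{C''\ep},
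\]
with $C''$ independent of $\ep$ and $K$. Choose $\ep$ so that $C''\ep\le1/2$, which fixes $K$. Then $\E X^2\le C_K(R/K)^2$, and $\PP(X>0)\ge(\E X)^2/\E X^2\ge c$.
\end{proof}

Let $\cZ_N^R(h)$ be the periodic partition function of the chain $(R,h)$, and let $p_R(h)=\lim N^{-1}\log\cZ_N^R(h)$. We call the corresponding probability measure on $\Omega_N$ the \emph{periodic chain}.

\begin{lem}\label{lem:trace}
For large $R$ and $N\ge R\log^2R$, we have $\log\cZ_N^R(h)=Np_R(h)+O(e^{-cN/R})$. Moreover, the law of $R$ consecutive spins in the periodic chain is at most twice their law under $\mu_{R,h}$.
\end{lem}

\begin{proof}
Under $\mu_{R,h}$, the windows of $R$ consecutive spins form a Markov chain, with transition matrix $P$ and stationary law $\pi$. The transfer matrix is conjugate to $e^{p_R(h)}P$. Thus $\cZ_N^R(h)=e^{Np_R(h)}\operatorname{tr}P^N$, and a window $\xi$ has probability $P^N(\xi,\xi)/\operatorname{tr}P^N$ in the periodic chain.

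By (a)--(c), the conditional probability of a window, given the spins at distance more than $r_0$ from it, varies by a factor of at most $R^C$. Hence $P^{3R}(\xi',\xi)\le R^C\pi(\xi)$. By Lemma \ref{lem:mix},
\[
|P^N(\xi,\xi)-\pi(\xi)|\le\sum_{\xi'}|P^{N-3R}(\xi,\xi')-\pi(\xi')|\,P^{3R}(\xi',\xi)\le CR^Ce^{-cN/R}\pi(\xi).
\]
Both assertions follow.
\end{proof}

\subsection{Removing the truncation}
\label{sec:remove}

Let $R<R'\le\infty$ and $\kappa_*=\kappa\sum_{R<n\le R'}n^{-2}\le\kappa/R$. For real $m$, put
\[
h'=h-2\kappa_*m\,\vec a,\qquad\Theta_I=\Phi_I-\kappa|I|^{-4}(A_I-m|I|)^2.
\]
Every site belongs to $n$ intervals of length $n$. Therefore the chain $(R',h)$ is obtained from the chain $(R,h')$ by adding the $\Theta_I$ with $R<|I|\le R'$, together with a constant $\kappa_*m^2$ per site. By the intermediate value theorem, we can and do choose $m$ so that $m=\mu_{R,h'}(a_0)$. Then $|h'-h|\le C_1/R$, where $C_1$ depends only on $\beta$ and $\vec L$.

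Define
\[
\cV(R,h)=R^{-2}\max_{n\le R}\Var_{\mu_{R,h}}\bigl(A_{[0,n)}\bigr).
\]
Suppose that $\cV(R,h')\le v$ and $R^{-\delta}\le v$. Splitting into pieces of length at most $R$ shows that $\mu_{R,h'}((A_I-m|I|)^2)\le4v|I|^2$ for $|I|>R$. Using also $\Theta_I\le\Phi_I$, we obtain
\begin{equation}\label{eq:Theta}
\sum_{n>R}\mu_{R,h'}\bigl(|\Theta_{[0,n)}|\bigr)\le\frac{Cv}R,\qquad\sum_{n>R}\sup\bigl(\Theta_{[0,n)}\bigr)_+\le\frac{Cv}R .
\end{equation}

\begin{lem}\label{lem:step}
Let $v$ be sufficiently small, $R^{-\delta}\le v$, and $R'=\lceil Rv^{-1/2}\rceil$. If $\cV(R,h')\le v$, then $\cV(R',h)\le v^{5/4}$.
\end{lem}

\begin{proof}
Let $\ell=\lceil R/v\rceil$, and let $X$ be the sum of $\Theta_I$ over $I\subset[-2\ell,2\ell]$ with $R<|I|\le R'$. By \eqref{eq:Theta}, we have $X\le C$ and $\mu_{R,h'}(X)\ge-C$. By Jensen's inequality, the probability measure $\nu$ proportional to $e^X\mu_{R,h'}$ satisfies $\nu\le C\mu_{R,h'}$.

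The conditional laws of $\nu$ in $[-\ell,\ell]$ are those of the chain $(R',h)$. By Lemma \ref{lem:mix}, the restrictions of $\nu$ and $\mu_{R',h}$ to $[0,R')$ differ by at most $Ce^{-c/\sqrt v}$. For $n\le R'$, we deduce that
\[
\Var_{\mu_{R',h}}\bigl(A_{[0,n)}\bigr)\le\mu_{R',h}\bigl((A_{[0,n)}-mn)^2\bigr)\le C\Var_{\mu_{R,h'}}\bigl(A_{[0,n)}\bigr)+CR'^2e^{-c/\sqrt v}.
\]
Split $[0,n)$ into pieces of length $R$, the last possibly shorter. Under $\mu_{R,h'}$, the covariance of the sums over two pieces that are $j$ places apart is at most $R^2\min(v,Ce^{-cj})$. This follows from the Cauchy--Schwarz inequality and Lemma \ref{lem:mix}. The variance on the right is thus at most $CR'Rv\log(1/v)$. Hence $\cV(R',h)\le Cv^{3/2}\log(1/v)\le v^{5/4}$.
\end{proof}

\begin{lem}\label{lem:rate}
With $\alpha=\delta/5$, we have $\log\cZ_N(h)=Np(h)+O(N^{-\alpha})$ locally uniformly in $h$.
\end{lem}

\begin{proof}
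Fix a closed ball $\cB$. By Lemma \ref{lem:lln}, $\cV(R,h)\to0$ as $R\to\infty$, uniformly on the $1$-neighborhood of $\cB$. Choose $v_0$ small. Then choose $R_0\ge2C_1$ so large that $R_0^{-\delta}\le v_0$ and $\cV(R_0,\cdot)\le v_0$ on that neighborhood. Define
\[
R_{k+1}=\lceil R_kv_k^{-1/2}\rceil,\qquad v_k=v_0(R_0/R_k)^\delta .
\]
Then $R_{k+1}\ge2R_k$, $v_k\ge R_k^{-\delta}$ and $v_{k+1}\ge v_k^{5/4}$. Let $\cB_k$ be the $(2C_1/R_k)$-neighborhood of $\cB$. If $h\in\cB_{k+1}$ and $|h'-h|\le C_1/R_k$, then $h'\in\cB_k$. By Lemma \ref{lem:step} and induction, $\cV(R_k,\cdot)\le v_k$ on $\cB_k$.

Now take $h\in\cB$, $R=R_k$ and $R'=\infty$, with the corresponding $m$ and $h'$. Let $\tilde\PP$ be the periodic chain $(R,h')$. Then
\[
\cZ_N(h)=e^{N\kappa_*m^2}\cZ_N^R(h')\,\tilde\E e^X,\qquad X=\sum_{\substack{I\bmod N\\|I|>R}}\Theta_I .
\]
For $N\ge R\log^2R$, the second assertion of Lemma \ref{lem:trace} shows that \eqref{eq:Theta} also holds under $\tilde\PP$. Thus
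\begin{equation}\label{eq:X}
X\le CNv_k/R_k,\qquad\tilde\E|X|\le CNv_k/R_k .
\end{equation}
By Jensen's inequality and Lemma \ref{lem:trace},
\[
\log\cZ_N(h)=N\bigl(p_R(h')+\kappa_*m^2\bigr)+O\bigl(Nv_k/R_k+e^{-cN/R_k}\bigr).
\]
Letting $N\to\infty$ with $k$ fixed shows that $p(h)=p_R(h')+\kappa_*m^2+O(v_k/R_k)$. We may therefore replace the main term by $Np(h)$.

Given a large $N$, choose $k$ with $R_kv_k^{-1/8}\le N<R_{k+1}v_{k+1}^{-1/8}$. Then
\[
cR_k^{\delta/8}\le N/R_k\le v_k^{-3/4},\qquad N\le R_k^{5/4}.
\]
The error is consequently $O(v_k^{1/4})=O(N^{-\delta/5})$.
\end{proof}

Together with \eqref{eq:chain}, this proves the asymptotic formula in Theorem \ref{thm:pressure}.

\subsection{Regularity of the pressure}

The accuracy of that formula forces $p$ to be regular.

\begin{lem}\label{lem:C2}
The function $p$ is locally of H\"older class $C^s$ for some $s>2$.
\end{lem}

\begin{proof}
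Let $f_N=N^{-1}\log(Z_N/\sqrt{\beta/2})$, so that $f_N=p+O(N^{-1-\alpha})$ locally uniformly. Suppose that, for some $1\le r\le2$,
\begin{equation}\label{eq:mod}
p(h+t)+p(h-t)-2p(h)=O(|t|^r)\quad\text{locally uniformly.}
\end{equation}
This holds for $r=1$, because $p$ is Lipschitz. For $|t|=N^{-1/r}$ we get
\[
\E_{N,h}\bigl[e^{t\cdot(\vec M-\E\vec M)}\bigr]\;\E_{N,h}\bigl[e^{-t\cdot(\vec M-\E\vec M)}\bigr]=\frac{Z_N(h+t)Z_N(h-t)}{Z_N(h)^2}\le C .
\]
Both factors are at least $1$, so both are bounded. The third cumulants of $\vec M$ are therefore $O(N^{3/r})$, and the third derivatives of $f_N$ are $O(N^{3/r-1})$.

On a ball, we have the standard interpolation inequality $\|f\|_{C^s}\le C\|f\|_{C^0}^{1-s/3}\|f\|_{C^3}^{s/3}$ for noninteger $s\in(0,3)$. It gives
\[
\|f_{2N}-f_N\|_{C^s}\le CN^{-(1+\alpha)+s(\alpha/3+1/r)}.
\]
Summing over powers of $2$, we find that $p$ is locally $C^s$ for every noninteger $s$ below
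\[
\frac{3r(1+\alpha)}{3+\alpha r}=r+\frac{\alpha r(3-r)}{3+\alpha r}>r+\frac\alpha2 .
\]
Thus \eqref{eq:mod} holds with $r$ replaced by $\min(r+\alpha/2,2)$. After finitely many steps it holds with $r=2$, and one further step proves the lemma.
\end{proof}

\subsection{The central limit theorem}

For $t\in\R^J$, we now have
\[
\log\E_{N,h}\,e^{t\cdot(\vec M-N\rho)/\sqrt N}=N\Bigl(p\bigl(h+t/\sqrt N\bigr)-p(h)-\frac{t\cdot\rho}{\sqrt N}\Bigr)+O(N^{-\alpha})\longrightarrow\tfrac12\,t\cdot\Sigma t ,
\]
locally uniformly in $h$ and $t$. This proves part 1 of Theorem \ref{thm:clt}.

For part 2, we may assume $m\ge2$. By Section \ref{sec:disp}, \eqref{eq:S} and Lemma \ref{lem:rigid}, all displacements are at most $\log^2N$ with probability tending to $1$. It is therefore enough to count tiles in place of particles. Take $R=R_k$ and $\tilde\PP$ as at the end of the proof of Lemma \ref{lem:rate}, so that $R\le N^{1-c}$. By \eqref{eq:X}, the law of the tiling is within $o(1)$ of $\tilde\PP$ in total variation. We work under $\tilde\PP$.

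Remove about $R\log^2N$ sites from both ends of each arc, leaving intervals $I_1,\dots,I_m$ of equal length. By Lemma \ref{lem:mix}, the joint law of the $\vec M_{I_l}$ is within $o(1)$ of a product of identical laws. The removed sites form $O(\log^2N)$ intervals $V$ of length at most $R$. For each of them, \eqref{eq:bc}, Lemmas \ref{lem:rate} and \ref{lem:C2}, and $|h'-h|\le C_1/R$ give
\[
\tilde\E\,e^{t\cdot(\vec M_V-|V|\rho)}\le N^C\qquad(|t|\le R^{-1/2}).
\]
Their total centered contribution is thus $O(\sqrt R\log^4N)=o(\sqrt N)$ in probability.

Let $\phi_N$ be the characteristic function of $(\vec M_{I_1}-|I_1|\rho)/\sqrt N$. By part 1, $\phi_N(t)^m\to e^{-t\cdot\Sigma t/2}$ locally uniformly. Since $\phi_N$ is continuous and $\phi_N(0)=1$, it follows that $\phi_N(t)\to e^{-t\cdot\Sigma t/(2m)}$. This proves part 2.

\section{Canonical ensemble}
\label{sec:can}

To isolate one population vector, we need the characteristic function of $\vec M$ away from the origin. Let $\vec m_1,\dots,\vec m_{J-1}$ be a basis of the lattice $\Z^J\cap\vec L^\perp$. This lattice has covolume $|\vec L|$ in $\vec L^\perp$. Put
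\[
\|t\|^2=\sum_{i=1}^{J-1}\operatorname{dist}(t\cdot\vec m_i,2\pi\Z)^2 .
\]

Let $R_*=N^{1-\delta/2}$. Let $\PP^*$ be the probability measure on $\Omega_N$ obtained from \eqref{eq:chain} by deleting the $\Phi_I$ with $|I|>R_*$ and keeping all other terms. Since $NR_*^{-1-\delta}\to0$,
\begin{equation}\label{eq:star}
\PP^*(\sigma)=(1+o(1))\,\PP_{N,h}(\sigma),
\end{equation}
uniformly in $\sigma$ and locally uniformly in $h$.

\begin{lem}\label{lem:char}
For all $t\in\R^J$, locally uniformly in $h$,
\[
\bigl|\E^*e^{\ii t\cdot\vec M}\bigr|\le e^{-cN\|t\|^2}+Ce^{-cN^{\delta/2}}.
\]
\end{lem}

\begin{proof}
Choose a population vector $\vec M_0$ such that every $\vec M_0+\vec m_i$ has nonnegative entries, and let $r=\vec L\cdot\vec M_0$. Choose tilings $\tau_0,\dots,\tau_{J-1}$ of an interval of length $r$ whose populations are $\vec M_0,\vec M_0+\vec m_1,\dots,\vec M_0+\vec m_{J-1}$. For a large constant $K$, call the intervals $[jK,jK+r)$ with $0\le j<\lfloor N/K\rfloor$ \emph{cells}. A cell is \emph{active} if it carries one of the $\tau_i$.

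Given the other cells, a cell is active with probability at least $3c_1>0$, where $c_1$ does not depend on $K$. Hence at least $2c_1N/K$ cells are active, except with probability $e^{-cN}$.

Regard the terms of the chain as functions of the spins on $\Z/N\Z$, and call a term a \emph{bond} if it involves at least two cells. Let $E_e\ge0$ be the bond $e$ plus its supremum norm. Given $\sigma$, open the bonds independently with probabilities $1-e^{-E_e}$. A bond involves $n_e\le R_*$ cells, and the bonds involving any one cell have total norm at most $CK^{-\delta}$. Therefore
\[
\E\exp\Bigl(\sum_{e\text{ open}}\frac{n_e}{R_*}\Bigr)\le\exp\Bigl(\sum_e\frac{2n_e\|E_e\|_\infty}{R_*}\Bigr)\le\exp\Bigl(\frac{CK^{-\delta}N}{KR_*}\Bigr).
\]
Fix $K$ so large that $CK^{-\delta}\le c_1/2$. Except with probability $e^{-cN/R_*}$, the open bonds involve at most $c_1N/K$ cells. Thus, except with probability $Ce^{-cN^{\delta/2}}$, the set $\mathcal S$ of active cells involved in no open bond has at least $c_1N/K$ elements.

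Condition on the open bonds, on $\mathcal S$, and on the spins outside the cells of $\mathcal S$. The joint weight is proportional to $\prod_{e\text{ open}}(e^{E_e}-1)$ times the Boltzmann factors of the terms that are not bonds. The cells of $\mathcal S$ are therefore conditionally independent. By (b), each takes every value $\tau_i$ with probability at least $c$. Each contributes a factor of modulus at most $e^{-c\|t\|^2}$ to the conditional characteristic function, and the lemma follows.
\end{proof}

By \eqref{eq:star}, the central limit theorem also holds under $\PP^*$. Replacing $t$ by $t/\sqrt N$ in Lemma \ref{lem:char} and letting $N\to\infty$ gives
\[
t\cdot\Sigma t\ge c\sum_i(t\cdot\vec m_i)^2 .
\]
On the other hand, $p(h+s\vec L)=p(h)+s$, so $\Sigma\vec L=0$ and $\vec L\cdot\nabla p=1$. The kernel of $\Sigma$ is thus exactly $\R\vec L$.

Now apply Fourier inversion on $\Z^J\cap\vec L^\perp$ under $\PP^*$, and rescale the dual variable by $\sqrt N$. On bounded sets, the centered characteristic function converges uniformly to $e^{-t\cdot\Sigma t/2}$. By Lemma \ref{lem:char}, the integral of its modulus over the part of the rescaled fundamental domain with $|t|>A$ is at most
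\[
Ce^{-cA^2}+CN^{(J-1)/2}e^{-cN^{\delta/2}}.
\]
Letting $N\to\infty$ and then $A\to\infty$ proves part 3 of Theorem \ref{thm:clt} for $\PP^*$. By \eqref{eq:star}, it holds for $\PP_{N,h}$ as well.

It remains to identify the range of $\nabla p$. Each $\partial_jp$ is nonnegative and strictly increasing in $h_j$, so it is positive. Hence $\nabla p$ maps into $\Delta$. On $\vec L^\perp$ it is injective and a local diffeomorphism, because $\Sigma$ is positive definite there. The definition of $\cZ_N$ shows that $|p(h)-\max_j(h_j/L_j)|$ is bounded on $\R^J$. For $\rho\in\Delta$, the function $p(h)-h\cdot\rho$ therefore tends to infinity on $\vec L^\perp$, and $\nabla p=\rho$ at its minimum. This completes the proof of Theorem \ref{thm:pressure}.

Finally, in the setting of the corollary, $h$ stays in a compact set. The probability under $\PP_{N,h}$ of the given population vector is
\[
e^{h\cdot\vec M}(N/2\pi)^{\vec a\cdot\vec M}Z_{\vec M}/Z_N(h).
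\]
Part 3 of Theorem \ref{thm:clt} evaluates this probability, and Theorem \ref{thm:pressure} evaluates $Z_N(h)$. The corollary follows.

\appendix

\section{Appendix}
\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:words}]
The number of letters of a word is comparable to its charge, so in this proof we measure length in letters. Fix $\ell\ge1$, and let $P$ consist of $\ell$ copies of $L_1$. For a two-sided sequence $x$ of letters and $i\le j$, define
\[
D(i,j)=G\bigl(P\,x_{[i-\ell,j)}\bigr)-G\bigl(P\,x_{[i-\ell,i)}\bigr).
\]
We write $\approx$ for equality up to $O(\ell^{-\delta})$.

Let $i\le j\le k\le i+7\ell$, and put $X=x_{[i-\ell,j-\ell)}$, $Y=x_{[j-\ell,j)}$ and $Z=x_{[j,k)}$. Apply \eqref{eq:splice} to the cyclic word $PXYZPY$, first at the two copies of $P$ and then at the two copies of $Y$. This gives $G(PXYZ)+G(PY)\approx G(PXY)+G(PYZ)$, which means that
\[
D(i,k)\approx D(i,j)+D(j,k).
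\]

Next, let $x$ be the periodic extension of a word $w$ of length $n\in[\ell,6\ell]$. Then $x_{[i-\ell,i+n)}=YAY$, where $Y=x_{[i-\ell,i)}$ and $YA$ is a rotation of $w$. By \eqref{eq:splice}, we have $D(i,i+n)\approx G(w)$. Therefore
\begin{equation}\label{eq:avg}
\frac1\ell\sum_{i=0}^{n-1}D(i,i+\ell)\approx\frac1\ell\sum_{i=0}^{n-1}\bigl(D(0,i+\ell)-D(0,i)\bigr)=\frac1\ell\sum_{i=0}^{\ell-1}\bigl(D(0,i+n)-D(0,i)\bigr)\approx G(w).
\end{equation}

Let $\varphi_\ell[G]=D(0,\ell)/\ell$, a function of $2\ell$ consecutive letters. For a function $\varphi$ of sequences, let $\mathsf S\varphi(w)$ be its sum over the $n$ shifts of the periodic extension of $w$. Put $G_\ell=\mathsf S\varphi_\ell[G]$. Then \eqref{eq:avg} says that $G\approx G_\ell$ on words of length between $\ell$ and $6\ell$.

The definition of $\varphi_{2\ell}$ uses only words of lengths $4\ell$ and $6\ell$. Hence
\[
f_\ell=\varphi_{2\ell}[G]-\varphi_{2\ell}[G_\ell]
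\]
satisfies $\|f_\ell\|_\infty\le C\ell^{-1-\delta}$, and it depends on $4\ell$ consecutive letters.

By counting windows of $2\ell$ letters, we see that $G_\ell$ satisfies \eqref{eq:splice} with no error whenever $w_0$ has at least $2\ell$ letters. The calculation \eqref{eq:avg}, performed for $G_\ell$ at scale $2\ell$, is then exact. It gives $\mathsf S\varphi_{2\ell}[G_\ell]=G_\ell$ on all words of length at least $2\ell$. Replacing a word by one of its powers extends this to all words. Thus $G_{2\ell}=G_\ell+\mathsf Sf_\ell$.

For a word of length $n$, choose $k$ with $2^k\le n<2^{k+1}$. Then
\[
G(w)=G_{2^k}(w)+O(n^{-\delta})=\mathsf S\varphi_1[G](w)+\sum_{j\ge0}\mathsf Sf_{2^j}(w)+O(n^{-\delta}),
\]
because the terms with $j\ge k$ total $O(n2^{-k(1+\delta)})$.

For $\ell$ a power of $2$ and $|I|=4\ell\max_jL_j$, define $\Phi_I$ as follows. If a tile starts at the left endpoint of $I$, let $\Phi_I$ be $f_\ell$ evaluated on the first $4\ell$ tile lengths. Otherwise let $\Phi_I=0$. Represent $\varphi_1[G]$ in the same way on intervals of length $2\max_jL_j$, and set all other $\Phi_I$ equal to zero. This is the required $\delta$-potential.
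\end{proof}

\end{document}
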